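\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\simplex}{\Delta^\circ}
\newcommand{\clr}{\mathrm{clr}}

\title{Fairness and Manipulation in Automated Market Makers:\\ A Proof by Transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feys proved that two or more liquidity providers cannot choose a weighted-product market maker on three or more assets by a rule that is both fair, in his Arrovian sense, and strategy-proof.
His proof first classifies the fair rules by solving a functional equation.
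We give a half-page proof that needs no classification.
At equal deposits, independence and anonymity allow any part of one provider's reported log-weights to be transferred to another provider without changing the outcome.
Only the sum of the reports matters, and a provider gains by exaggerating.
The proof uses no continuity, and it needs Pareto efficiency only at unanimous profiles.
Separately, we give a short proof of the classification.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The Question}

A weighted-product market maker holds reserves $I_1,\dots,I_n$ of $n$ assets and accepts the trades that preserve $\prod_i I_i^{\alpha_i}$.
The weights $\alpha_i$ determine the risk borne by its $m$ liquidity providers (LPs), who may disagree about what they should be.
Can the LPs settle the matter by a vote?

\citet[Theorem~5.1]{feys} showed that, for $n\ge3$ and $m\ge2$, no voting rule is both strategy-proof and fair.
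Fairness here means six axioms, his \emph{Arrovian core}: nontriviality, unrestricted domain, Pareto efficiency, independence across asset pairs, anonymity, and continuity.
He deduces this impossibility from a characterization of all fair rules as weighted geometric means (his Theorem~4.1), and nearly all the work lies in that characterization.
We show that the impossibility can be reached directly.

\subsection{Contributions}

Our contribution is the proof of Theorem~\ref{thm:impossibility}, which is Feys's impossibility for all $n\ge3$ and $m\ge2$, with continuity dropped and Pareto efficiency weakened to unanimity.

The idea is to apply anonymity to one side of a triangle of assets.
The log-ratio of the weights of $i$ and $j$ is the sum of the log-ratios for $(i,k)$ and $(k,j)$, and independence says that these two terms are aggregated separately.
At equal deposits we may therefore relabel the LPs in the second term while leaving the first alone.
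Seen from the pair $(i,j)$, this transfers part of one LP's report to another LP.
It follows that the outcome depends only on the sum of the reports, and an explicit manipulation is then immediate.

The original proof starts from the same triangle.
It goes on to show that the rules for different pairs agree up to constants, solve Cauchy's equation, identify the Pareto set with a convex hull, and determine the constants and coefficients \citep[Lemmas~4.7--4.10]{feys}.
The transfer identity \eqref{eq:transfer} below replaces all four steps, and we invoke no outside result.

So that both of Feys's headline results are covered, we also prove his characterization, under its original hypotheses (Theorem~\ref{thm:characterization}).
That proof is a shortened form of the classical additivity argument, and the impossibility does not depend on it.

\subsection{Related Literature}

The model, the axioms, both original theorems, and the triangle identity of Lemma~\ref{lem:triangle} are taken from \citet{feys}.
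We know of no other proof of his impossibility.

That independence together with an additive constraint leads to averaging is an old theme; see \citet{aczel-wagner}, \citet{aczel-ng-wagner}, and \citet{rubinstein-fishburn}.
The usual method is to show that the coordinate rules essentially coincide and then that the common rule is additive.
Our proof of the impossibility takes neither step.
For ratios of probabilities, \citet{gwz} derive logarithmic pooling from relative propensity consistency, a close relative of Feys's independence axiom.
For budget shares, \citet[Theorem~7.1]{elkind} characterize the arithmetic mean on three or more alternatives by anonymity, coordinatewise unanimity, and independence, also without a continuity axiom.
\citet{dietrich-list} prove impossibilities for general interconnected variables under a pairwise neutrality condition, which is not among the axioms here.

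The step from invariance under transfers to dependence on a sum is also familiar.
Symmetry is used in a similar way in the characterizations of the Laplace criterion by \citet{milnor} and of utilitarianism by \citet{daspremont-gevers}, where invariance under translations is an axiom.
Invariance under reallocations is the starting axiom of \citet{ju}.
Here the invariance is derived from the presence of a third asset.
The final step, manipulating a mean by exaggeration, is standard and is also Feys's final step.

\subsection{Outline}

Sections~\ref{sec:setup} and~\ref{sec:axioms} give the model and the axioms.
Section~\ref{sec:impossibility} proves the impossibility, and Section~\ref{sec:characterization} proves the characterization.
Section~\ref{sec:discussion} comments on the hypotheses.

\section{Setup}\label{sec:setup}

\subsection{Trading Functions}

A pool is a trading function $f_\alpha(I)=\prod_{i=1}^n I_i^{\alpha_i}$ with $\alpha$ in the open probability simplex $\simplex\subset\R^n$.
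The centered log-ratio map
\[
\clr(\alpha)_i=\log\alpha_i-\frac1n\sum_{k=1}^n\log\alpha_k
\]
is a homeomorphism from $\simplex$ onto $H=\{y\in\R^n:\sum_i y_i=0\}$.
The Aitchison distance between two pools is, by definition, the Euclidean distance between their images.
We therefore regard pools as points of $H$.
For distinct assets $i,j$ and $y=\clr(\alpha)$, write
\[
r_{ij}(y)=y_i-y_j=\log(\alpha_i/\alpha_j).
\]
A point of $H$ is determined by these log-ratios, indeed by $r_{1n},\dots,r_{n-1,n}$ alone.
The marginal exchange rate between $i$ and $j$ at reserves $I$ is $e^{r_{ij}(y)}I_j/I_i$.

\subsection{Liquidity Providers and the Mechanism}

Each LP $\ell\in\{1,\dots,m\}$ has a \emph{peak} $x^\ell\in H$ and ranks pools by their distance from it, nearer being better.
It also has a \emph{deposit} $D_\ell\in\R^n_{>0}$, with \emph{valuation} $V_\ell=(\prod_i D_{\ell,i})^{1/n}$.
We write $x$, $D$, and $V$ for the corresponding profiles, and put
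\[
r_{ij}(x)=\bigl(r_{ij}(x^1),\dots,r_{ij}(x^m)\bigr)\in\R^m.
\]
Every vector in $\R^m$ equals $r_{ij}(x)$ for some profile $x$.
The standard basis of $\R^m$ is $e_1,\dots,e_m$.
A permutation $\sigma$ acts on $m$-tuples by placing entry $\sigma(\ell)$ in position $\ell$.

A \emph{mechanism} assigns a pool $M(x,D)\in H$ to reported peaks $x$ and deposits $D$.

\section{Axioms}\label{sec:axioms}

We keep the labels of \citet{feys}.

\subsection{The Arrovian Core}

\begin{description}
\item[(A0) Nontriviality.] $M$ takes more than one value.
\item[(A1) Unrestricted Domain.] $M(x,D)$ is defined for all $x\in H^m$ and $D\in(\R^n_{>0})^m$.
\item[(A2) Pareto Efficiency.] No pool is strictly nearer than $M(x,D)$ to every peak $x^\ell$.
\item[(A3) Mechanism IIA.] For each $V$ and all distinct $i,j$, there is a function $g_{ij}\colon\R^m\to\R$ such that
\[
r_{ij}\bigl(M(x,D)\bigr)=g_{ij}\bigl(r_{ij}(x)\bigr)
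\]
for all $x$ and all $D$ with valuations $V$.
We suppress the dependence of $g_{ij}$ on $V$.
\item[(A4) Anonymity.] $M(\sigma x,\sigma D)=M(x,D)$ for all permutations $\sigma$ of the LPs.
\item[(C) Continuity.] $M$ is continuous in $(x,D)$.
\end{description}

Feys words (A3) as the requirement that the output's $(i,j)$ exchange rate depend only on $V$ and the LPs' $(i,j)$-restricted preferences.
The restricted preference of LP $\ell$ ranks pools $y$ by $|r_{ij}(y)-r_{ij}(x^\ell)|$.
It carries exactly the information in the number $r_{ij}(x^\ell)$, so the two formulations are equivalent.

If all LPs have the same peak, they all strictly prefer it to any other pool.
Thus (A2) implies the following weaker condition.

\begin{description}
\item[(U) Unanimity.] $M((y,\dots,y),D)=y$ for all $y\in H$ and all $D$.
\end{description}

\subsection{Strategy-Proofness}

\begin{description}
\item[(SP) Strategy-Proofness.] If $\hat x$ differs from $x$ only in the report of LP $\ell$, then
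\[
\|M(x,D)-x^\ell\|\le\|M(\hat x,D)-x^\ell\|.
\]
\end{description}

\subsection{Withdrawal Neutrality}

The last axiom appears only in Theorem~\ref{thm:characterization}(b).
It asks that a partial withdrawal leave all exchange rates, and hence the chosen pool, unchanged.

\begin{description}
\item[(A5) Withdrawal Neutrality.] Multiplying one deposit $D_\ell$ by a factor in $(0,1]$ does not change $M(x,D)$.
\end{description}

\section{The Impossibility by Transfers}\label{sec:impossibility}

\subsection{Statement of the Impossibility}

\begin{theorem}[Impossibility]\label{thm:impossibility}
For $n\ge3$ and $m\ge2$, no mechanism satisfies (A1), (A3), (A4), (U), and (SP).
In particular, none satisfies (A0)--(A4), (C), and (SP).
\end{theorem}

\subsection{Only the Sum Matters}

\begin{lemma}[Triangle Identity]\label{lem:triangle}
Assume (A1) and (A3), and fix $V$.
For distinct assets $i,j,k$ and all $u,v\in\R^m$,
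\begin{equation}\label{eq:triangle}
g_{ij}(u+v)=g_{ik}(u)+g_{kj}(v).
\end{equation}
\end{lemma}

\begin{proof}
Let each LP $\ell$ report a pool whose weights on $i,k,j$ are in the proportion $e^{u_\ell}:1:e^{-v_\ell}$.
Then $r_{ik}(x)=u$, $r_{kj}(x)=v$, and $r_{ij}(x)=u+v$.
Now evaluate $r_{ij}=r_{ik}+r_{kj}$ at the output.
\end{proof}

\begin{lemma}[Transfers]\label{lem:sum}
Let $n\ge3$, assume (A1), (A3), and (A4), and fix equal deposits $D_1=\dots=D_m$.
Then $M(x,D)$ depends on $x$ only through $x^1+\dots+x^m$.
\end{lemma}

\begin{proof}
Given distinct assets $i,j$, choose a third asset $k$.
Permuting the LPs fixes $D$, so $g_{kj}$ is a symmetric function by (A4).
Hence, for all $u\in\R^m$, $t\in\R$, and $\ell$,
\begin{equation}\label{eq:transfer}
g_{ij}(u+te_\ell)=g_{ik}(u)+g_{kj}(te_\ell)=g_{ik}(u)+g_{kj}(te_1)=g_{ij}(u+te_1).
\end{equation}
That is, moving any amount from entry $\ell$ to entry $1$ does not change $g_{ij}$.
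Emptying entries $2,\dots,m$ in turn gives $g_{ij}(u)=g_{ij}(\sum_\ell u_\ell,0,\dots,0)$.
So every log-ratio of the output, and with them the output itself, is determined by $\sum_\ell x^\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:impossibility}}

\begin{proof}
Suppose $M$ satisfies (A1), (A3), (A4), and (U).
Fix equal deposits, omit them from the notation, and take any nonzero $y\in H$.
By Lemma~\ref{lem:sum} and (U),
\begin{align*}
M(y,0,\dots,0)&=M(y/m,\dots,y/m)=y/m\ne y,\\
M(my,0,\dots,0)&=M(y,\dots,y)=y.
\end{align*}
When the others report $0$, LP $1$ with peak $y$ misses its peak by telling the truth and obtains it by reporting $my$.
So (SP) fails.
The second assertion follows because (A2) implies (U).
\end{proof}

\section{Characterization: The Fair Rules}\label{sec:characterization}

Let $\Delta^{m-1}=\{w\in\R^m_{\ge0}:\sum_\ell w_\ell=1\}$.
A map $w\colon\R^m_{>0}\to\Delta^{m-1}$ is called \emph{equivariant} if $w(\sigma V)=\sigma w(V)$ for all $\sigma$ and $V$.

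\begin{theorem}[Feys's Characterization]\label{thm:characterization}
Let $n\ge3$ and $m\ge2$.
\begin{enumerate}
\item[(a)] The mechanisms satisfying (A0)--(A4) and (C) are exactly those of the form
\begin{equation}\label{eq:centroid}
M(x,D)=\sum_{\ell=1}^m w_\ell(V)\,x^\ell
\end{equation}
with $w\colon\R^m_{>0}\to\Delta^{m-1}$ continuous and equivariant.
\item[(b)] Such a mechanism satisfies (A5) if and only if $w\equiv(1/m,\dots,1/m)$.
\end{enumerate}
\end{theorem}

If $x^\ell=\clr(\alpha^\ell)$, then \eqref{eq:centroid} gives asset $i$ a weight proportional to $\prod_\ell(\alpha^\ell_i)^{w_\ell(V)}$.
This is the weighted Aitchison centroid.
We first obtain this form from Pareto efficiency and independence, and then read off the conditions on $w$.

\subsection{Linearity via Pareto}

\begin{lemma}\label{lem:linear}
Let $n\ge3$ and assume (A1)--(A3).
Then \eqref{eq:centroid} holds for some map $w\colon\R^m_{>0}\to\Delta^{m-1}$.
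\end{lemma}

\begin{proof}
Fix $V$.

\emph{Step 1: a bound.}
We claim that
\begin{equation}\label{eq:bound}
\min_\ell u_\ell\le g_{ij}(u)\le\max_\ell u_\ell .
\end{equation}
Take a profile $x$ with $r_{ij}(x)=u$, and let $y$ be its output.
Let $h\in H$ have $h_i=1$, $h_j=-1$, and all other entries zero.
Then
\[
\|y-\varepsilon h-x^\ell\|^2-\|y-x^\ell\|^2=-2\varepsilon\bigl(g_{ij}(u)-u_\ell\bigr)+2\varepsilon^2 .
\]
If \eqref{eq:bound} fails, the numbers $g_{ij}(u)-u_\ell$ are all positive or all negative.
A small $\varepsilon$ of that sign makes $y-\varepsilon h$ strictly nearer to every peak, contrary to (A2).

\emph{Step 2: additivity.}
By \eqref{eq:bound}, every $g_{ij}$ vanishes at $0$.
Setting $v=0$ or $u=0$ in \eqref{eq:triangle} gives $g_{ij}=g_{ik}=g_{kj}$ for distinct $i,j,k$.
Taking $j=n$, we see that $g_{1n},\dots,g_{n-1,n}$ are a single function $g$, and that \eqref{eq:triangle} reads $g(u+v)=g(u)+g(v)$.

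\emph{Step 3: linearity.}
We use the classical argument for locally bounded additive functions \citep[see][]{aczel}.
Put $w_\ell=g(e_\ell)$.
By \eqref{eq:bound}, $w_\ell\ge0$ and $\sum_\ell w_\ell=g(1,\dots,1)=1$.
The additive function $\delta(u)=g(u)-\sum_\ell w_\ell u_\ell$ vanishes on $\mathbb{Z}^m$, and $|\delta|\le1$ on $[0,1]^m$ by \eqref{eq:bound}.
Hence $|\delta|\le1$ everywhere.
Then $|\delta(u)|=|\delta(Nu)|/N\le1/N$ for all positive integers $N$, so $\delta=0$.
The two sides of \eqref{eq:centroid} therefore have the same log-ratios $r_{1n},\dots,r_{n-1,n}$, and so are equal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:characterization}}

\begin{proof}
(a) Consider any mechanism of the form \eqref{eq:centroid} with $w(V)\in\Delta^{m-1}$.
It satisfies (A1) and (A3) by its formula, and (A0) because it is unanimous.
Its output minimizes $z\mapsto\sum_\ell w_\ell(V)\|z-x^\ell\|^2$.
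A pool strictly nearer to every peak would lower this sum, so (A2) holds.
With Lemma~\ref{lem:linear}, this shows that (A0)--(A3) are equivalent to \eqref{eq:centroid}.

Given \eqref{eq:centroid}, axiom (A4) says that
\[
\sum_\ell w_\ell(\sigma V)\,x^{\sigma(\ell)}=\sum_\ell w_{\sigma(\ell)}(V)\,x^{\sigma(\ell)}
\]
for all $x$, $V$, and $\sigma$, which is equivariance of $w$.
Continuity of $w$ implies (C).
Conversely, let LP $\ell$ report a fixed $y\ne0$, let the others report $0$, and let each LP $p$ deposit $(V_p,\dots,V_p)$.
The output is $w_\ell(V)y$, so (C) implies that $w_\ell$ is continuous.

(b) Here we follow Feys.
By \eqref{eq:centroid}, axiom (A5) holds exactly when lowering one entry of $V$ never changes $w(V)$.
Any two valuation profiles can be lowered, one entry at a time, to their entrywise minimum.
So (A5) holds exactly when $w$ is constant, and the only constant equivariant $w$ is the uniform one.
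\end{proof}

\section{Discussion}\label{sec:discussion}

\begin{remark}[The Shape of Preferences]
Section~\ref{sec:impossibility} uses one fact about preferences: an LP strictly prefers its peak to every other pool.
This gives (U) from (A2), and it makes the misreport profitable.
Theorem~\ref{thm:impossibility} therefore holds for mechanisms that take peaks as reports on any domain of preferences with unique peaks, provided every LP can have any pool as its peak.
Here (A3) is kept in the form stated above, and (A2) and (SP) refer to the given preferences.
\end{remark}

\begin{remark}[The Third Asset and Independence]
Fix an orthonormal basis of $H$, and let each coordinate of the output in this basis be the minimum of the reported coordinates.
This rule is unanimous, anonymous, and continuous.
It is also strategy-proof.
In each coordinate, either a truthful LP gets its own value, or the output lies below that value and the LP can only lower it.
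For $n=2$ the rule satisfies (A3), since there is one pair, and (A2), since it selects a peak.
So $n\ge3$ is necessary, as Feys also shows.
For $n\ge3$ the same rule shows that (A3) cannot be dropped from the first assertion of Theorem~\ref{thm:impossibility}.
\end{remark}

\begin{remark}[Opinion Pools]
If weight vectors are read as probability distributions, Theorem~\ref{thm:impossibility} applies to pooling operators that satisfy (A3).
We do not claim the variant in \citet[Theorem~9.5]{feys}, which assumes external Bayesianity, meaning commutation with common Bayesian updates, in place of (A3).
Such an update is a translation of $H$, and the nonconstant rule of the preceding remark commutes with translations.
That variant therefore needs an additional hypothesis, such as (A3).
\end{remark}

\end{document}
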